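\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\diam}{diam}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Existence and Regularity of Optimal Convex Shapes without a Bounded
Hold-All Domain for an Eigenvalue Problem in Optimal Insulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex bodies in $\R^3$ of given volume that minimize the eigenvalue
$\lambda_m$ of optimal insulation are known to exist inside a bounded hold-all
domain. We study the problem without this restriction. The least eigenvalue
among bodies of large diameter $L$ is shown to exceed $(4\pi^2/m)^{2/3}$ by an
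amount of exact order $L^{-3/4}$. Consequently, an optimal body exists if and
only if some admissible body has eigenvalue at most $(4\pi^2/m)^{2/3}$. For the
volume of the unit ball this gives existence in the whole space for all masses
$m$ outside an explicit interval, approximately $(2.13,25.71)$, with or without
rotational symmetry. In thin infinite tubes there is no optimal body. We also
prove that rotationally symmetric local minimizers have no kink on the
insulated part of their boundary or at its rim.
\end{abstract}

\begin{keyword}
shape optimization \sep optimal insulation \sep convexity \sep
loss of compactness \sep regularity

\MSC[2020] 49Q10 \sep 35P15 \sep 52A15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Convex domains of fixed volume form a compact class as long as their diameters
stay bounded. In shape optimization this is usually enforced by a bounded
hold-all domain. To dispense with it, one has to understand the objective on
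very long domains.

We do so for the decay rate of the temperature in a body $\Omega\subset\R^3$
that is optimally coated with a mass $m>0$ of insulating material. According to
Bucur, Buttazzo and Nitsch \cite{BBN}, this rate is
\[
\lambda_m(\Omega)=\min_{0\ne u\in H^1(\Omega)}
\frac{J_m(u,\Omega)}{\|u\|_{L^2(\Omega)}^2},\qquad
J_m(u,\Omega)=\int_\Omega|\nabla u|^2\dd x
+\frac1m\Big(\int_{\partial\Omega}|u|\dd s\Big)^2 ,
\]
and the best thickness of the coating is proportional to the trace of a
non-negative minimizer $u$, called an eigenfunction.

Keller, Bartels and Wachsmuth \cite[Proposition 1]{KBW} proved that an optimal
domain exists among convex, rotationally symmetric subsets of a bounded
hold-all domain, with $u$ restricted to rotationally symmetric functions.
Bartels, Buttazzo and Keller \cite[Propositions 2.2 and 4.2]{BBK} treat convex
domains without symmetry and allow a lower bound on the thickness, again in a
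bounded hold-all domain. For the related problem with a heat source, Du, Li and
Wang \cite{DLW} obtain existence among uniform domains of bounded perimeter in
a fixed ball. Without any geometric constraint the infimum of $\lambda_m$ is
zero, cf.\ \cite{BB} and \cite[Section 2]{BBK}.

Unlike the first Dirichlet eigenvalue, $\lambda_m$ need not become large on
long convex bodies, because all the material can be spent on one end of a
needle. We show that the lowest limiting value is
\[
\Lambda_m=\Big(\frac{4\pi^2}{m}\Big)^{2/3},
\]
and that it is approached from above, at the sharp rate $L^{-3/4}$ in the
diameter $L$. This yields a necessary and sufficient condition for existence in
$\R^3$ and in infinite tubes. In $\R^3$ we verify the condition for all masses
outside an explicit bounded interval, and in thin tubes we show that it fails.
Whether it holds in $\R^3$ for the remaining masses is not decided here.

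The computations in \cite{KBW} also suggest that optimal domains may have a
non-smooth kink along the circle where the insulation ends. We prove that this
does not happen for any $m$.

Section \ref{sec:red} prepares a reduction to one dimension by means of cross
sections. In Section \ref{sec:long} we estimate the eigenvalue of elongated
domains, and in Section \ref{sec:ex} we deduce the existence theorem. Kinks are
excluded in Section \ref{sec:kink}. Section \ref{sec:num} compares the results
with the experiments of \cite{KBW}.

\section{Convex Cross Sections and Dimensional Reduction}\label{sec:red}

All domains are open, bounded and convex. For standard facts on convex sets we
refer to \cite{Schneider}. Since nothing is known in advance about the shape of
the cross sections, we need planar inequalities whose constants do not depend
on it.

\begin{lemma}\label{lem:planar}
Let $\omega\subset\R^2$ be a convex domain with diameter $\varepsilon$ and
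outer normal $n$, and let $u\in C^1(\overline\omega)$ have mean value $f$. With
a universal constant $C$, we have for all $y\in\overline\omega$
\begin{equation}\label{eq:poincare}
\int_\omega(u-f)^2\dd x+\int_{\partial\omega}(u-f)^2\,(x-y)\cdot n\dd s
\le C\varepsilon^2\int_\omega|\nabla u|^2\dd x .
\end{equation}
If $t=2|\omega|/\varepsilon$ and $r=\varepsilon/k\ge t$ with $k\in\mathbb N$,
then
\begin{equation}\label{eq:thin}
\int_\omega u^2\dd x\le\frac tr\Big(\int_{\partial\omega}|u|\dd s\Big)^2
+Cr^2\int_\omega|\nabla u|^2\dd x .
\end{equation}
\end{lemma}

\begin{proof}
The Payne--Weinberger inequality \cite{PW} bounds the first term in
\eqref{eq:poincare} by $\pi^{-2}\varepsilon^2\int_\omega|\nabla u|^2$. The
bound for the second term then follows from the divergence theorem for
$(u-f)^2(x-y)$.

For \eqref{eq:thin}, let a diameter of $\omega$ be horizontal. By convexity,
the vertical width of $\omega$ is at most $t$. Vertical lines cut $\omega$ into
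$k$ convex pieces $P$ of horizontal width $r$ and diameter at most $2r$. Let
$f_P$ be the mean of $u$ on $P$, and put $D_P=\int_P|\nabla u|^2$ and
$T_P=\int_{\partial P\cap\partial\omega}|u|$. Let $[y_1,y_2]$ be a longest
vertical chord of $\overline P$, of length $t_P\le t$. Then $|P|\le rt_P$, and
$t_P|n_2|\le(x-y_1)\cdot n+(x-y_2)\cdot n$ on $\partial P$. Hence
\eqref{eq:poincare} on $P$ gives
\[
\int_{\partial P}(u-f_P)^2|n_2|\dd s\le Cr^2D_P/t_P .
\]
Since $\int_{\partial P}|n_2|=2r$ and $n_2=0$ on the cuts, we get
$2r|f_P|\le T_P+C(r^3D_P/t_P)^{1/2}$. Therefore
\[
\int_Pu^2\dd x\le|P|f_P^2+Cr^2D_P\le\frac tr\,T_P^2+Cr^2D_P ,
\]
and we sum over $P$. \qed
\end{proof}

We write $x=(x',z)\in\R^2\times\R$ and denote the gradient in $x'$ by
$\nabla'$. Let $\Omega\subset\R^3$ be smooth and strictly convex, with outer
normal $\nu=(\nu',\nu_3)$. Suppose that its highest point is $p=(0,0,H)$ and
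that its lowest point $p_0$ has height $z_0$. For $z_0<z<H$ let
$\omega_z\subset\R^2$ be the cross section at height $z$, with area $A(z)$ and
outer normal $n=\nu'/|\nu'|$. We differentiate along the rays towards $p$,
which do not leave $\Omega$. To this end we set
\[
Y(x)=\frac{p-x}{H-z}=\Big(-\frac{x'}{H-z},\,1\Big),\qquad
\xi=-\frac{Y\cdot\nu}{|\nu'|}\quad\text{on }\partial\omega_z .
\]

\begin{lemma}\label{lem:transport}
For every smooth function $\varphi$ we have
\begin{equation}\label{eq:transport}
\frac{\mathrm d}{\mathrm dz}\int_{\omega_z}\varphi\dd x'
=\int_{\omega_z}\Big(Y\cdot\nabla\varphi-\frac{2\varphi}{H-z}\Big)\dd x'
+\int_{\partial\omega_z}\varphi\,\xi\dd s .
\end{equation}
Moreover, there is $y_z\in\overline{\omega}_z$ such that
\begin{equation}\label{eq:xi}
0\le\xi\le\frac{H-z_0}{H-z}\,\frac{(x'-y_z)\cdot n}{z-z_0}
\quad\text{on }\partial\omega_z .
\end{equation}
\end{lemma}

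\begin{proof}
The curve $\partial\omega_z$ moves with normal velocity
$-\nu_3/|\nu'|=\xi-x'\cdot n/(H-z)$. Thus \eqref{eq:transport} follows from the
transport formula and the divergence theorem for $\varphi x'$. By convexity,
$(x-p)\cdot\nu\ge0$ and $(x-p_0)\cdot\nu\ge0$ on $\partial\Omega$. The first
inequality means that $\xi\ge0$. With $\theta=(z-z_0)/(H-z_0)$ and
$(y_z,z)=(1-\theta)p_0+\theta p$, the second one gives
\[
|\nu'|\,(x'-y_z)\cdot n\ge\theta\,(x-p)\cdot\nu=\theta\,(H-z)\,|\nu'|\,\xi ,
\]
which is the upper bound in \eqref{eq:xi}. \qed
\end{proof}

\section{The Eigenvalue of Elongated Domains}\label{sec:long}

If $\Omega$ is rotationally symmetric about the $z$-axis, we denote by
$\lambda_m^\sym(\Omega)\ge\lambda_m(\Omega)$ the minimum of the Rayleigh
quotient over rotationally symmetric functions, as in \cite{KBW}.

\begin{remark}\label{rem:scaling}
For $t>0$ we have $\lambda_{t^3m}(t\Omega)=t^{-2}\lambda_m(\Omega)$, and
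$\lambda_m^\sym$ and $\Lambda_m$ scale in the same way.
\end{remark}

\begin{remark}
The value $\Lambda_m$ has a simple origin. For a function $u(z)$ on a thin
circular half-cylinder, the radius drops out of the Rayleigh quotient to
leading order, and what remains is
\[
\Big[\int_0^\infty(u')^2\dd z+\frac{4\pi}m\Big(\int_0^\infty|u|\dd z\Big)^2\Big]
\Big/\int_0^\infty u^2\dd z .
\]
Minimizing it amounts to finding the sharp constant in the one-dimensional Nash
inequality, cf.\ \cite{CL}. The test function used below is the known optimizer
of that inequality.
\end{remark}

\begin{theorem}\label{thm:long}
Let $m,M>0$. There are $L_0,c,C>0$, depending only on $m$ and $M$, such that
the following holds for all $L\ge L_0$.
\begin{enumerate}
\item[(i)] Every convex domain $\Omega\subset\R^3$ of volume $M$ and diameter
$L$ satisfies
\[
\lambda_m(\Omega)\ge\Lambda_m+cL^{-3/4}.
\]
\item[(ii)] There is a rotationally symmetric convex domain
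$\Omega\subset\{|x'|<CL^{-1/2}\}$ of volume $M$ and diameter $L$ with
\[
\lambda_m^\sym(\Omega)\le\Lambda_m+CL^{-3/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{rem:scaling} we may take $m=4\pi^2$, so that $\Lambda_m=1$. The
positive constants $c,C$ depend only on $M$.

We begin with (ii). For large $H$ put $\varepsilon=H^{-3/4}$ and
\[
\Omega=\{0<z<H,\ |x'|<\varepsilon+\alpha z\},
\]
where $\alpha>0$ is determined by $|\Omega|=M$. Then $\alpha\le CH^{-3/2}$, so
the radius is $\varepsilon(1+O(\varepsilon))$ for $z<\pi$ and at most
$CH^{-1/2}$ everywhere. Let $u=(1+\cos z)/\varepsilon$ for $z<\pi$ and $u=0$
otherwise. Up to errors $O(\varepsilon)$, the integrals
$\int_\Omega|\nabla u|^2$, $\int_{\partial\Omega}u$ and $\int_\Omega u^2$ equal
$\pi^2/2$, $2\pi^2$ and $3\pi^2/2$. The Rayleigh quotient is thus
$1+O(\varepsilon)$. The diameter is $H+o(1)$ and depends continuously on $H$,
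so it takes every large value.

For (i) it suffices to bound the Rayleigh quotient of a positive function
$v\in C^\infty(\R^3)$ on a smooth, strictly convex domain. Indeed, such
functions are dense among the non-negative functions in $H^1(\Omega)$, and for
fixed $v$ the quotient and the diameter are continuous under Hausdorff
convergence of convex domains of volume $M$. Put
\[
\delta=\Big(\frac{J_m(v,\Omega)}{\|v\|_{L^2(\Omega)}^2}-1\Big)_++\frac1L .
\]
We will show that there is $\delta_0=\delta_0(M)>0$ such that
\begin{equation}\label{eq:goal}
\delta\le\delta_0\quad\Longrightarrow\quad M\le C\delta^4L^3 .
\end{equation}
For large $L$ this gives $\delta\ge cL^{-3/4}$, and (i) follows because $1/L$
is of lower order. From now on $\delta$ is assumed to be sufficiently small. In
particular, $L\ge1/\delta$ is large.

\medskip
\emph{Step 1: Localization.} We use the IMS localization formula, cf.\
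\cite{CFKS}. Choose a locally finite family of smooth functions $\chi_j\ge0$
with supports of diameter at most $\sqrt L$, such that $\sum\chi_j^2=1$ and
$\sum|\nabla\chi_j|^2\le C/L$. Then
$\sum|\nabla(\chi_jv)|^2\le|\nabla v|^2+Cv^2/L$, and Minkowski's inequality
gives $\sum(\int_{\partial\Omega}\chi_jv)^2\le(\int_{\partial\Omega}v)^2$.
Hence one of the functions $u=\chi_jv$ does not vanish identically in $\Omega$
and satisfies
\begin{equation}\label{eq:ray}
D+\frac{T^2}{4\pi^2}\le(1+C\delta)N\le2N ,
\end{equation}
where $D=\int_\Omega|\nabla u|^2$, $T=\int_{\partial\Omega}u$ and
$N=\int_\Omega u^2$.

We place the origin at a point of $\Omega\cap\operatorname{supp}u$ and rotate
so that a point of $\overline\Omega$ farthest from the origin is $p=(0,0,H)$
with $H>0$. We are then in the setting of Lemma \ref{lem:transport}, with
$H\ge L/2$, $H-z_0\le L$ and $u=0$ for $|x|\ge\sqrt L$. Since $\Omega$ contains
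the cone over $\omega_z$ with vertex $p$, we have for $z_0<z\le\sqrt L$
\begin{equation}\label{eq:area}
H-z\ge\frac L4,\qquad A(z)\le\frac{3M}{H-z}\le\pi\gamma,\qquad
\gamma:=\frac{12M}{\pi L}\le C\delta .
\end{equation}

\medskip
\emph{Step 2: Reduction to one dimension.} We define non-negative functions of
$z\in(z_0,H)$ by
\begin{gather*}
w^2=\frac1{4\pi}\int_{\omega_z}u^2\dd x',\qquad
b=\frac1{4\pi}\int_{\partial\omega_z}u\dd s,\qquad
q=\frac1{4\pi}\int_{\omega_z}|\nabla'u|^2\dd x',\\
e^2=\frac1{4\pi}\int_{\omega_z}\Big(Y\cdot\nabla u-\frac u{H-z}\Big)^2\dd x',
\qquad
\kappa=\frac1{8\pi}\int_{\partial\omega_z}u^2\xi\dd s .
\end{gather*}
The function $w$ is continuous, tends to zero at $z_0$ and vanishes for
$z\ge\sqrt L$. Where it is positive it is $C^1$, and \eqref{eq:transport} with
$\varphi=u^2$ gives
\begin{equation}\label{eq:wprime}
w'\ge-e+\kappa/w .
\end{equation}
By the coarea formula,
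\[
\frac T{4\pi}=\int b\dd z+\tau,\qquad
\tau:=\frac1{4\pi}\int_{\partial\Omega}u\,(1-|\nu'|)\dd s\ge0 .
\]
On the support of $u$ we have $|x'|/(H-z)\le4/\sqrt L$, so the Cauchy--Schwarz
inequality yields
\[
\Big(Y\cdot\nabla u-\frac u{H-z}\Big)^2
\le\Big(1+\frac{48}L\Big)
\Big((\partial_zu)^2+\frac12|\nabla'u|^2+\frac{u^2}L\Big).
\]
Hence $4\pi\int(e^2+q/2)\dd z\le D+C\delta N$. From \eqref{eq:ray} and
$2T\le T^2/(4\pi^2)+4\pi^2$ we obtain
\begin{equation}\label{eq:energy}
\int\Big(e^2+\frac q2+2b-w^2\Big)\dd z+2\tau\le\pi+C\delta N .
\end{equation}
All of this remains true if $u$ is multiplied by a positive number. We choose
that number so that
\[
\max w=w(z_*)=w_*:=1+\sqrt{1-\gamma}\in(3/2,2)
\]
for some $z_*$.

The sharp Sobolev inequality in $BV(\R^2)$, applied to $u(\cdot,z)$ extended by
zero, reads
$\sqrt{4\pi}\,\|u\|_{L^2(\omega_z)}\le\int_{\omega_z}|\nabla'u|
+\int_{\partial\omega_z}u$.
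With \eqref{eq:area} it gives $w\le b+\frac12\sqrt{\gamma q}$. By Young's
inequality this implies
\begin{equation}\label{eq:sob}
2w-\gamma\le2b+\frac q4
\qquad\text{and}\qquad
w^2\le2wb+\frac{\gamma q}4 .
\end{equation}
We integrate the second inequality and use \eqref{eq:ray} to get
$N\le4T+\gamma D/4\le C\sqrt N+N/2$. Therefore
\begin{equation}\label{eq:bounded}
N+D+\int(w^2+e^2)\dd z\le C .
\end{equation}

Let $F(t)=(2t-t^2-\gamma)_+$ and
\[
h:=2b+\frac q4-w^2-F(w).
\]
Then $h\ge0$. For $1\le w\le w_*$ this is the first inequality in
\eqref{eq:sob}, and for $w\le1$ it follows from both together. Now
\eqref{eq:energy} becomes
\[
\int\Big(e^2+F(w)+h+\frac q4\Big)\dd z+2\tau\le\pi+C\delta .
\]
On $(z_*,H)$ we argue as Modica and Mortola \cite{MM}. By \eqref{eq:wprime} and
$w\le2$,
\[
e^2+F(w)\ge2e\sqrt{F(w)}\ge\kappa\sqrt{F(w)}-2\sqrt{F(w)}\,w' .
\]
The term $-2\sqrt{F(w)}\,w'$ has integral
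$2\int_0^{w_*}\sqrt{F(t)}\dd t=\pi(1-\gamma)$ over $(z_*,H)$. Thus the descent
of $w$ uses up almost all of the available energy, and we are left with
\begin{equation}\label{eq:deficit}
\int_{z_0}^{z_*}\big(e^2+F(w)\big)\dd z
+\int_{z_*}^H\kappa\sqrt{F(w)}\dd z
+\int_{z_0}^H(h+q)\dd z+\tau\le C\delta .
\end{equation}

\medskip
\emph{Step 3: A cross section of bounded eccentricity.} Let $z_b$ be the first
point after $z_*$ with $w=1$, and let $z_a\in(z_*,z_b)$ be the last point
before $z_b$ with $w=3/2$. By \eqref{eq:wprime} and \eqref{eq:bounded},
$1/2\le\int_{z_a}^{z_b}e\le C(z_b-z_a)^{1/2}$. On $[z_a,z_b]$ we have
$F(w)\ge1/2$. Hence \eqref{eq:deficit} provides a point $z_3$ in the right half
of this interval with
\begin{equation}\label{eq:z3}
(\kappa+h+q)(z_3)\le C\delta,\qquad z_3-z_*\ge c,\qquad
w\ge1\ \text{on }[z_*,z_3].
\end{equation}
The definition of $h$ also gives $b(z_3)\le C$.

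Let $\varepsilon=\diam\omega_{z_3}$ and $t=2A(z_3)/\varepsilon$. Suppose that
$\varepsilon\ge Kt$ for some $K\ge1$. Then $t^2\le2A(z_3)\le C\delta$, and we
can apply \eqref{eq:thin} with some $r\in[Kt,2Kt]$. This gives
$1\le C/K+CK^2\delta^2$, which is false for a suitable $K=K(M)$ and small
$\delta$. Consequently
\begin{equation}\label{eq:round}
\varepsilon^2\le CA(z_3)\le C\delta .
\end{equation}
For $z<z_3$, the homothety with center $p$ and ratio $(H-z_3)/(H-z)\ge1/4$ maps
the section at height $z$ into the one at height $z_3$. Hence
\begin{equation}\label{eq:earlier}
\diam\omega_z\le4\varepsilon\quad\text{and}\quad A(z)\le C\varepsilon^2
\qquad\text{for }z_0<z\le z_3 .
\end{equation}

\medskip
\emph{Step 4: The cross sections grow slowly.} Let $z_0<z\le z_3$, let $f$ be
the mean of $u$ on $\omega_z$, and put $\sigma=\int_{\partial\omega_z}\xi$.
Lemma \ref{lem:transport} gives $A'\le\sigma\le8A/(z-z_0)$. From
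\eqref{eq:poincare}, \eqref{eq:xi} and \eqref{eq:earlier} we get
\begin{equation}\label{eq:mean}
4\pi w^2\le Af^2+C\varepsilon^2q
\end{equation}
and
\[
f^2\sigma\le2\int_{\partial\omega_z}u^2\xi\dd s
+2\int_{\partial\omega_z}(u-f)^2\xi\dd s
\le16\pi\kappa+\frac{C\varepsilon^2q}{z-z_0}.
\]
Multiplying \eqref{eq:mean} by $\sigma/A$, we conclude that
\begin{equation}\label{eq:growth}
\frac{A'}A\le C\kappa+\frac{C\varepsilon^2q}{z-z_0}
\qquad\text{wherever }z\le z_3\text{ and }w\ge1 .
\end{equation}
In particular, by \eqref{eq:z3},
\begin{equation}\label{eq:slope}
A'(z_3)\le C\delta A(z_3).
\end{equation}

\medskip
\emph{Step 5: The cost of the tip.} We improve \eqref{eq:round} to
$\varepsilon\le C\delta$. Let $U(z)=\int_{\omega_z}u=Af$, and let $z_2$ be the
last point before $z_*$ with $w=1$. Then $w\ge1$ on $[z_2,z_3]$, so
\eqref{eq:bounded} and \eqref{eq:wprime} give
\[
z_3-z_2\le C,\qquad
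\int_{z_2}^{z_3}\kappa\dd z\le2\int_{z_2}^{z_3}(w'+e)\dd z\le C .
\]
By \eqref{eq:deficit} there is
$\zeta\in(z_2+\varepsilon^2,z_2+2\varepsilon^2)$ with
$\varepsilon^2q(\zeta)\le C\delta$, and $\zeta<z_3$ by \eqref{eq:z3} and
\eqref{eq:round}. On $[\zeta,z_3]$ we have $z-z_0\ge\varepsilon^2$. Integrating
\eqref{eq:growth} over this interval yields
$A(\zeta)\ge cA(z_3)\ge c\varepsilon^2$. With \eqref{eq:mean} and
\eqref{eq:earlier} we thus find constants $c_1,C_1>0$, depending only on $M$,
such that
\[
U(\zeta)\ge c_1\varepsilon,\qquad
U(z)\le C_1\varepsilon\,w(z)\quad\text{for }z\le z_3 .
\]

Let $\eta=\min\{1/2,\,c_1/(2C_1)\}$, and let $z_1$ be the last point before
$z_2$ with $w=\eta$. Then $U(z_1)\le c_1\varepsilon/2$. On $[z_1,z_2]$ we have
$w\ge\eta$, so $z_2-z_1\le C$ by \eqref{eq:bounded}. On the same interval,
\eqref{eq:wprime} and \eqref{eq:deficit} give
\[
w\le1+\int_{z_1}^{z_2}e\dd z\le1+C\sqrt\delta\le\frac32 .
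\]
Hence $F(w)\ge\eta/2$ there, and \eqref{eq:deficit} shows that
$z_2-z_1\le C\delta$. By \eqref{eq:round}, also $\zeta-z_1\le C\delta$.

Let $S=\{z_1<z<\zeta\}$. Then
$|\Omega\cap S|\le C\varepsilon^2\delta\le C\delta^2$. The divergence theorem,
the bound $b\le C+h$ and \eqref{eq:deficit} give
\begin{align*}
\frac{c_1\varepsilon}2\le U(\zeta)-U(z_1)
&\le\int_{\Omega\cap S}|\partial_zu|\dd x+\int_{\partial\Omega\cap S}u\dd s\\
&\le|\Omega\cap S|^{1/2}D^{1/2}+4\pi\Big(\int_{z_1}^\zeta b\dd z+\tau\Big)
\le C\delta .
\end{align*}

\medskip
\emph{Step 6: The volume.} By the Brunn--Minkowski inequality, $\sqrt A$ is
concave. With \eqref{eq:slope} and Step 5 we get, for all $z\in(z_0,H)$,
\[
\sqrt{A(z)}\le C\varepsilon\,(1+\delta L)\le C\delta^2L .
\]
Here we used \eqref{eq:earlier} for $z\le z_3$, and $\delta L\ge1$. Integrating
$A$ over $(z_0,H)$ proves \eqref{eq:goal}. \qed
\end{proof}

\section{Existence of Optimal Domains}\label{sec:ex}

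For $0<a\le\infty$ let $Q_a=\{|x'|<a\}$. This is an infinite tube if $a$ is
finite, and $Q_\infty=\R^3$. Given $m,M>0$, we consider
\begin{align*}
\text{Minimize }&\ \lambda_m(\Omega)\\
\text{w.r.t. }&\ \Omega\subset Q_a\text{ open and convex}
\tag{$\mathbf{P}$}\label{P}\\
\text{s.t. }&\ |\Omega|=M
\end{align*}
and its symmetric counterpart
\begin{align*}
\text{Minimize }&\ \lambda_m^\sym(\Omega)\\
\text{w.r.t. }&\ \Omega\subset Q_a\text{ open, convex and rotationally symmetric}
\tag{$\mathbf{P}^\sym$}\label{Psym}\\
\text{s.t. }&\ |\Omega|=M .
\end{align*}
The latter is the problem of \cite[Proposition 1]{KBW} with $Q_a$ in place of
the bounded hold-all domain. Let $R$ be the radius of a ball of volume $M$.

To define the relevant masses, consider
\[
G(k)=\frac{1-k\cot k}{k^3}=\frac1{3k}+\frac k{45}+\frac{2k^3}{945}+\cdots,
\qquad0<k<\pi .
\]
All coefficients are positive, so $G$ is strictly convex. It tends to infinity
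at both endpoints, and $G(\pi/2)=8/\pi^3<1/\pi$. Hence $G(k)=1/\pi$ has exactly
two solutions, $k_1\approx1.1537$ and $k_2\approx2.6463$. We set
\[
m_-=\frac{4\pi^2}{k_2^3}\approx2.13,\qquad
m_+=\frac{4\pi^2}{k_1^3}\approx25.71 .
\]

Comparing the infimum with a value at infinity is familiar from the
concentration-compactness principle \cite{Lions}, where a strict inequality
gives compactness. The positive remainder in Theorem \ref{thm:long} also covers
the case of equality, so that we obtain an equivalence.

\begin{theorem}\label{thm:ex}
Let $m,M>0$ and $0<a\le\infty$. The following statements hold for each of the
problems \eqref{P} and \eqref{Psym}, with $L_0$ from Theorem \ref{thm:long}.
\begin{enumerate}
\item[(i)] An optimal domain exists if and only if some admissible domain has
eigenvalue at most $\Lambda_m$. In this case every optimal domain has diameter
less than $L_0$. Otherwise the infimum equals $\Lambda_m$, and the diameters
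tend to infinity along every minimizing sequence.
\item[(ii)] If $a\ge R$, in particular in the whole space, an optimal domain
exists whenever $m\le m_-R^3$ or $m\ge m_+R^3$.
\item[(iii)] If $\pi a^2\le M/L_0$, no optimal domain exists.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\lambda$ for $\lambda_m$ or $\lambda_m^\sym$. We first check that a
minimizing sequence $(\Omega_j)$ with bounded diameters yields an optimal
domain. This part is known, cf.\ \cite{KBW,BBK,DLW}, and we include a short
argument. After admissible translations and passing to a subsequence,
$\Omega_j$ converges in the Hausdorff distance to an admissible domain
$\Omega$. Take the origin in $\Omega$, on the axis in the symmetric case, and
let $g_j,g$ be the gauge functions of $\Omega_j,\Omega$. The maps
$\Phi_j(x)=x\,g(x)/g_j(x)$ from $\Omega$ onto $\Omega_j$ are uniformly
bi-Lipschitz for large $j$. Since the $g_j$ are convex, homogeneous and
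converge to $g$, we have $D\Phi_j\to I$ almost everywhere in $\Omega$ and
almost everywhere on $\partial\Omega$.

If $u_j$ are normalized eigenfunctions, then $u_j\circ\Phi_j$ is bounded in
$H^1(\Omega)$. A subsequence converges to some $u$, weakly in $H^1(\Omega)$ and
strongly in $L^2(\Omega)$ and $L^2(\partial\Omega)$, and rotational symmetry is
preserved. A change of variables and weak lower semicontinuity give
$\|u\|_{L^2(\Omega)}=1$ and $J_m(u,\Omega)\le\liminf\lambda(\Omega_j)$. Thus
$\Omega$ is optimal.

(i) The domains of Theorem \ref{thm:long}(ii) are admissible for large $L$, so
the infimum is at most $\Lambda_m$. The condition is therefore necessary. If it
holds, there is a minimizing sequence with $\lambda(\Omega_j)\le\Lambda_m$. By
Theorem \ref{thm:long}(i), all admissible domains with $\lambda\le\Lambda_m$
have diameter less than $L_0$, and so an optimal domain exists. If the
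condition fails, the infimum equals $\Lambda_m$ and is not attained. Then no
minimizing sequence has a subsequence with bounded diameters.

(ii) By Remark \ref{rem:scaling} let $R=1$, and let $B$ be the unit ball. The
relation
\begin{equation}\label{eq:mk}
m=\frac{4\pi}{1-k\cot k}
\end{equation}
is a decreasing bijection between $k\in(0,\pi)$ and $m\in(0,\infty)$, and it
maps $k_1$ to $m_+$ and $k_2$ to $m_-$. The function $u=\sin(k|x|)/|x|$
satisfies $-\Delta u=k^2u$ in $B$ and $\partial_\nu u=-4\pi u/m$ on
$\partial B$. Hence $J_m(u,B)=k^2\|u\|_{L^2(B)}^2$ and $\lambda(B)\le k^2$. The
inequality $k^2\le\Lambda_m$ is equivalent to $G(k)\ge1/\pi$, that is, to
$m\notin(m_-,m_+)$. Now (i) applies.

(iii) Every admissible domain satisfies $M\le\pi a^2\diam\Omega$, so its
diameter is at least $L_0$. By (i) it is not optimal. \qed
\end{proof}

\begin{remark}
Dimension three is the highest in which the hold-all domain can be removed. In
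$\R^d$, take a cylinder of volume $M$ and small radius $\varepsilon$ with base
at $z=0$. The test function $(1-z/t)_+$ gives
$\lambda_m\le C(t^{-2}+\varepsilon^{d-3}t/m)$. For $d\ge4$, letting
$\varepsilon\to0$ and then $t\to\infty$ shows that the infimum over convex
domains is zero for every $m$.
\end{remark}

\section{Absence of Kinks}\label{sec:kink}

In this section $\Omega$ is a local minimizer of \eqref{Psym} with $a=\infty$,
with respect to the Hausdorff distance. This includes every optimal domain of
\cite[Proposition 1]{KBW} whose closure lies inside the hold-all domain. Let
$\lambda=\lambda_m^\sym(\Omega)$, and let $u\ge0$ be a rotationally symmetric
eigenfunction with $\|u\|_{L^2(\Omega)}=1$. We put
\[
E(v,\Omega')=J_m(v,\Omega')-\lambda\|v\|^2_{L^2(\Omega')},\qquad
\beta=\frac1m\int_{\partial\Omega}u\dd s .
\]
We have $\beta>0$, since otherwise
$E(u+t,\Omega)=-2\lambda t\int_\Omega u+O(t^2)<0$ for small $t>0$.

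The first variation of $E(\cdot,\Omega)$ shows that $u$ minimizes the strictly
convex functional
\[
v\mapsto\frac12\|v\|_{H^1(\Omega)}^2+\beta\int_{\partial\Omega}|v|\dd s
-(\lambda+1)\int_\Omega uv\dd x
\]
among rotationally symmetric functions. The minimizer over all of $H^1(\Omega)$
is unique, hence symmetric, hence equal to $u$. We now use Grisvard's theorem
\cite[Section 3.2.3]{Grisvard}: if $\Omega$ is a bounded convex domain,
$f\in L^2(\Omega)$, and $\mathcal B$ is a maximal monotone graph on $\R$ with
$0\in\mathcal B(0)$, then the problem $-\Delta v+v=f$,
$-\partial_\nu v\in\mathcal B(v)$ has a solution in $H^2(\Omega)$. For
$f=(\lambda+1)u$ and $\mathcal B$ the subdifferential of $\beta|\cdot|$, this
solution is the above minimizer. Thus
$u\in H^2(\Omega)\subset C(\overline\Omega)$ and, almost everywhere,
\begin{equation}\label{eq:EL}
-\Delta u=\lambda u\ \text{ in }\Omega,\qquad
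|\partial_\nu u|\le\beta\ \text{ on }\partial\Omega,\qquad
\partial_\nu u=-\beta\ \text{ on }\Gamma ,
\end{equation}
where $\Gamma=\{x\in\partial\Omega:u(x)>0\}$ is the insulated part of the
boundary. We need a non-degeneracy estimate of the kind used for free
boundaries, cf.\ \cite{AC}.

\begin{lemma}\label{lem:nondeg}
If $x_0\in\overline\Gamma$, then $\sup_{\Omega\cap B_t(x_0)}u\ge\beta t/12$ for
all small $t>0$.
\end{lemma}

\begin{proof}
Let $\varrho=t/2$ and $y\in\Gamma\cap B_\varrho(x_0)$. Suppose that
$u\le\beta\varrho/6$ in $\Omega\cap B_\varrho(y)$. Let $d(x)$ be the distance
to a supporting plane of $\Omega$ at $y$, and put
\[
\psi=\frac\beta6\Big(\frac{|x-y|^2}\varrho+4d-\frac{4d^2}\varrho\Big).
\]
In $\Omega\cap B_\varrho(y)$ we have $\psi\ge0$, $|\nabla\psi|\le\beta$ and
$-\Delta\psi=\beta/(3\varrho)\ge\lambda u$, provided that
$\lambda\varrho^2\le2$. Moreover $\psi\ge u$ on
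$\Omega\cap\partial B_\varrho(y)$. Let $\varphi=(u-\psi)_+$ in
$\Omega\cap B_\varrho(y)$, extended by zero. Its trace vanishes outside
$\Gamma$, so \eqref{eq:EL} gives
\[
\int_\Omega|\nabla\varphi|^2\dd x
=\int_\Omega(\lambda u+\Delta\psi)\varphi\dd x
-\int_\Gamma(\beta+\partial_\nu\psi)\varphi\dd s\le0 .
\]
Hence $\varphi=0$ and $u(y)\le\psi(y)=0$, which contradicts $y\in\Gamma$. \qed
\end{proof}

Let $\omega$ be the section of $\Omega$ in the half-plane of the variables
$r=|x'|>0$ and $z$. By a \emph{kink} we mean a circle on $\partial\Omega$ that
is generated by a corner of $\omega$ with $r>0$. We make no statement about the
two boundary points on the axis. Cutting off corners is a standard tool under a
convexity constraint, cf.\ \cite{Bucur,LP}. Here the area saved by a cut is
weighted by $u$, which may vanish at the corner. We therefore raise $u$ near
the corner before cutting.

\begin{theorem}\label{thm:kink}
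For every $m>0$, the local minimizer $\Omega$ has no kink in
$\overline\Gamma$. If $\int_\Omega|\nabla u|^2>\lambda/3$, it has no kink at
all. For sufficiently small $m/M$, this inequality holds for every solution of
\eqref{Psym} with $a=\infty$.
\end{theorem}

\begin{proof}
Suppose that $\omega$ has a corner at distance $r_0>0$ from the axis. We use
planar coordinates $y$ centered at the corner and write $B_t$ for the discs
around it. The tangent cone $\mathcal K$ is a sector of opening less than
$\pi$. The outer normals $\nu_+,\nu_-$ of its sides are linearly independent.

\medskip
\emph{Step 1: Blow-up.} Near the corner, $u$ is an $H^2$ function of $y$. Let
$u_t(y)=(u(ty)-u(0))/t$ on $\mathcal K_t=(t^{-1}\omega)\cap B_1$, and let $p_t$
be the mean of $\nabla u_t$. We have
\[
\|\nabla^2u_t\|_{L^2(\mathcal K_t)}=\|\nabla^2u\|_{L^2(\omega\cap B_t)}\to0
\qquad\text{as }t\to0 .
\]
The convex sets $\mathcal K_t$ increase to $\mathcal K\cap B_1$, so their
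Poincar\'e, trace and Sobolev constants are uniformly bounded. Hence
\begin{equation}\label{eq:blow}
\|\nabla u_t-p_t\|_{L^2(\partial\mathcal K_t)}
+\sup_{y\in\mathcal K_t}|u_t(y)-p_t\cdot y|\to0 .
\end{equation}
On the two arcs of $\partial\mathcal K_t$ that issue from the origin, the
normals converge uniformly to $\nu_\pm$. So \eqref{eq:EL} gives
$|p_t\cdot\nu_\pm|\le\beta+o(1)(1+|p_t|)$. Thus $p_t$ is bounded, every
accumulation point $p$ satisfies $|p\cdot\nu_\pm|\le\beta$, and
\begin{equation}\label{eq:lip}
|u-u(0)|\le Ct\quad\text{in }\omega\cap B_t .
\end{equation}

\medskip
\emph{Step 2: The cut.} For small $t$, the circle $\partial B_t$ meets
$\partial\omega$ in exactly two points. We replace the arc
$\partial\omega\cap B_t$ by the chord between them and rotate. This gives a
convex, rotationally symmetric domain $\Omega^t\subset\Omega$. The arc has
length at least $2t$, and the chord has length at most $2\theta t$ for a fixed
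$\theta<1$. The volume is restored by a dilation with factor $1+\eta_t$, where
$ct^2\le\eta_t\le Ct^2$. This dilation multiplies the gradient part of a
Rayleigh quotient by $(1+\eta_t)^{-2}$ and the boundary part by $1+\eta_t$.

\medskip
\emph{Step 3: Kinks in $\overline\Gamma$.} Suppose that the kink lies in
$\overline\Gamma$. We claim that $u>0$ on $\partial\omega\setminus\{0\}$ near
the origin. This is clear if $u(0)>0$. Let $u(0)=0$, and let $p$ be an
accumulation point of $p_t$. Then $p\cdot y\ge0$ on $\mathcal K$, and $p\ne0$
by Lemma \ref{lem:nondeg}.

Assume that $p\cdot y$ vanishes on one side of $\mathcal K$, say the one with
normal $\nu_+$. Then $p=-|p|\nu_+$ with $|p|\le\beta$, and $p\cdot y>0$ on the
other side. By \eqref{eq:blow}, along a sequence $t\to0$ the function $u_t$ is
positive on the part of the corresponding arc where $|y|\ge1/2$. Now
\eqref{eq:EL} gives $\beta=-p\cdot\nu_-=|p|\,\nu_+\cdot\nu_-<\beta$, a
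contradiction. So $p\cdot y$ is positive on both sides, for every accumulation
point $p$. By \eqref{eq:blow}, $u>0$ on
$\partial\omega\cap(B_t\setminus B_{t/2})$ for all small $t$, which proves the
claim.

Let $\varphi_t$ equal $1$ in $B_t$, vanish outside $B_{\sqrt t}$, and be affine
in $\log|y|$ in between. Then $\|\varphi_t\|_{H^1(\Omega)}\to0$. Fix a large
number $K$ and put $v=u+Kt\varphi_t$. In what follows $c$ and $C$ do not depend
on $K$, and $t$ is small depending on $K$. By the claim,
$\partial_\nu u=-\beta$ almost everywhere on
$\partial\Omega\cap\operatorname{supp}\varphi_t$. Therefore
\[
E(v,\Omega)=2Kt\int_{\partial\Omega}(\partial_\nu u+\beta)\varphi_t\dd s
+K^2t^2E(\varphi_t,\Omega)=o(t^2).
\]
With $V=u(0)+Kt$, we have $|v-V|\le Ct$ in $\omega\cap B_t$ by \eqref{eq:lip}.
Hence, for large $K$,
\begin{align*}
\int_{\partial\Omega}v\dd s-\int_{\partial\Omega^t}v\dd s
&\ge4\pi t\big[(r_0-t)(V-Ct)-\theta(r_0+t)(V+Ct)\big]\\
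&\ge cKt^2 .
\end{align*}
Both integrals on the left tend to $m\beta>0$. The cut does not increase the
Dirichlet integral, and it lowers $\int v^2$ by at most $Ct^2$. Thus
$E(v,\Omega^t)\le(C-cK)t^2$. After the dilation, the Rayleigh quotient is at
most $\lambda+(C-cK)t^2$. For large $K$ this contradicts the local minimality
of $\Omega$.

\medskip
\emph{Step 4: Kinks outside $\overline\Gamma$.} Now $u=0$ on $\partial\omega$
near the origin. By \eqref{eq:blow}, $p_t\to0$ and $u=o(t)$ in
$\omega\cap B_t$. The cut therefore changes the boundary integral of $u$ and
the integral of $u^2$ by $o(t^2)$. With $D=\int_\Omega|\nabla u|^2$, the
Rayleigh quotient after cutting and dilating is at most
\[
(1+\eta_t)^{-2}D+(1+\eta_t)(\lambda-D)+o(t^2)
=\lambda+(\lambda-3D)\eta_t+o(t^2).
\]
This contradicts local minimality if $D>\lambda/3$.

\medskip
\emph{Step 5: Small masses.} Fix $M$, and let $\mu(m)$ be the infimum in
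\eqref{Psym} for $a=\infty$. The function $\mu$ is non-increasing and bounded
by the Dirichlet eigenvalue $\pi^2/R^2$ of the ball. It is positive for small
$m$ by Theorem \ref{thm:ex}(ii). Hence $\mu(4m)/\mu(m)\to1$ as $m\to0$. If a
solution satisfies $D\le\lambda/3$, then
\[
\mu(4m)\le J_{4m}(u,\Omega)=D+\frac{\lambda-D}4\le\frac{\mu(m)}2 ,
\]
which is impossible for small $m$. By Remark \ref{rem:scaling}, the required
smallness depends only on $m/M$. \qed
\end{proof}

\section{Comparison with Numerical Experiments}\label{sec:num}

Let $M=4\pi/3$. By \cite[Theorem 3.1]{BBN}, there is a mass $m_0$ such that the
eigenfunction of the unit ball $B$ is radial for $m>m_0$ and not radial for
$m<m_0$. Its value is $m_0\approx5.8$, cf.\ \cite{KBW}. The experiments in
\cite[Section 6.2]{KBW} suggest a second critical mass, near $11$, above which
the ball is optimal. Without a hold-all domain, such a mass cannot be smaller
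than $m_+\approx25.71$.

\begin{proposition}
Let $m_0<m<m_+$. Then $B$ solves neither \eqref{P} nor \eqref{Psym} with
$a=\infty$. The same is true in every bounded hold-all domain that contains a
sufficiently large ball around the origin.
\end{proposition}

\begin{proof}
On radial functions, $J_m(\cdot,B)$ is the Robin form with coefficient
$4\pi/m$. Since $m>m_0$, we get $\lambda_m(B)=\lambda_m^\sym(B)=k^2$ with $k$
from \eqref{eq:mk}. As $m_-<m<m_+$, we have $k^2>\Lambda_m$. A truncated cone
from Theorem \ref{thm:long}(ii) therefore has a smaller eigenvalue. \qed
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c|c|c}
$m$ & 2 & 5 & 6 & 11 & 12 & 13\\ \hline
best value in \cite{KBW} & 6.820 & 4.555 & 4.112 & 2.744 & 2.561 & 2.400\\
$\Lambda_m$ & 7.304 & 3.965 & 3.511 & 2.344 & 2.212 & 2.097
\end{tabular}
\caption{Eigenvalues computed in \cite[Tables 4 and 5]{KBW} and the limiting
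value for needles, for the volume of the unit ball}
\label{tab}
\end{table}

Table \ref{tab} compares $\Lambda_m$ with the computed eigenvalues. For $m=2$,
Theorem \ref{thm:ex} guarantees an optimal domain in the whole space. For the
other five masses, long truncated cones have eigenvalues well below the
reported ones. This is compatible with the observation in \cite{KBW} that the
algorithm used there finds only local minima. The sharp bend seen in those
computations at the rim of the insulation cannot be a corner of an exact local
minimizer, by Theorem \ref{thm:kink}.

In view of Theorem \ref{thm:ex}(i), the table suggests that for these five
masses there is no optimal convex domain in $\R^3$. We have not proved this.
Theorem \ref{thm:long} reduces the question to the compact class of domains of
diameter at most $L_0$.

\begin{thebibliography}{99}

\bibitem{AC} H.~W. Alt, L.~A. Caffarelli, Existence and regularity for a
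minimum problem with free boundary, J. Reine Angew. Math. 325 (1981) 105--144.

\bibitem{BB} S. Bartels, G. Buttazzo, Numerical solution of a nonlinear
eigenvalue problem arising in optimal insulation, Interfaces Free Bound. 21
(2019), arXiv:1708.03762.

\bibitem{BBK} S. Bartels, G. Buttazzo, H. Keller, Optimization of an eigenvalue
arising in optimal insulation with a lower bound, arXiv:2410.16050.

\bibitem{Bucur} D. Bucur, Regularity of optimal convex shapes, J. Convex Anal.
10 (2003) 501--516.

\bibitem{BBN} D. Bucur, G. Buttazzo, C. Nitsch, Symmetry breaking for a problem
in optimal insulation, J. Math. Pures Appl. 107 (2017) 451--463.

\bibitem{CL} E.~A. Carlen, M. Loss, Sharp constant in Nash's inequality,
Internat. Math. Res. Notices (1993) 213--215.

\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W. Kirsch, B. Simon, Schr\"odinger
Operators, Springer, 1987.

\bibitem{DLW} H. Du, Q. Li, C. Wang, Compactness of $M$-uniform domains and
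optimal thermal insulation problems, arXiv:2008.11144.

\bibitem{Grisvard} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman,
1985.

\bibitem{KBW} H. Keller, S. Bartels, G. Wachsmuth, Numerical approximation of
optimal convex and rotationally symmetric shapes for an eigenvalue problem
arising in optimal insulation, arXiv:2111.03364.

\bibitem{LP} J. Lamboley, R. Prunier, Regularity in shape optimization under
convexity constraint, arXiv:2204.09317.

\bibitem{Lions} P.-L. Lions, The concentration-compactness principle in the
calculus of variations. The locally compact case, part 1, Ann. Inst. H.
Poincar\'e Anal. Non Lin\'eaire 1 (1984) 109--145.

\bibitem{MM} L. Modica, S. Mortola, Un esempio di $\Gamma^-$-convergenza, Boll.
Un. Mat. Ital. B (5) 14 (1977) 285--299.

\bibitem{PW} L.~E. Payne, H.~F. Weinberger, An optimal Poincar\'e inequality
for convex domains, Arch. Rational Mech. Anal. 5 (1960) 286--292.

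\bibitem{Schneider} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory,
2nd ed., Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
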